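\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Hs}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Symmetries that force strong convergence]{The symmetries that force strong convergence in the perturbed heavy ball system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Let $\Phi$ be a convex function on a Hilbert space that attains its minimum, and let $c>0$, $0\le\alpha<1$. The trajectories of
\[
\ddot x(t)+\frac{c}{(1+t)^\alpha}\dot x(t)+\nabla\Phi(x(t))=g(t)
\]
converge weakly when $(1+t)^\alpha\|g(t)\|$ is integrable. They are known to converge strongly if $\Phi$ is even and $g$ decays faster. We characterize the groups of linear isometries that can take the place of $\{I,-I\}$, with no extra decay of $g$. A compact group can do so exactly when its fixed space is finite dimensional. A spectral gap is sufficient for amenable groups, and this property characterizes amenability. Translation invariance on $\ell^2(\mathbb Z)$ forces convergence in $\ell^p$ for every $p>2$, but not for $p=2$.\medskip

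\noindent\textbf{keywords}: Heavy ball system, vanishing damping, convex function, strong convergence, group of isometries, amenability.\medskip

\noindent{\small\textbf{AMS classification numbers:}} 34G20, 34D05, 47H20, 43A07.

\section{Introduction and main results}

Throughout, $\Hs$ is a real Hilbert space, and a \emph{potential} is a convex $C^1$ function $\Phi:\Hs\to\mathbb R$ that attains its minimum $\Phi^*$. We fix $c>0$ and $\alpha\in[0,1[$, and study the solutions $x\in W^{2,1}_{loc}(0,+\infty;\Hs)$ of
\begin{equation}\label{eq}
\ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=g(t),\qquad \gamma(t)=\frac c{(1+t)^\alpha},
\end{equation}
where the source satisfies
\begin{equation}\label{opt}
\int_0^{+\infty}(1+t)^\alpha\|g(t)\|\,dt<\infty .
\end{equation}
Balti and May \cite[Theorems 1.1 and 1.2]{BM} proved that such a solution converges weakly to some $x_\infty\in\arg\min\Phi$, and that its energy $W=\frac12\|\dot x\|^2+\Phi(x)-\Phi^*$ satisfies
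\begin{equation}\label{BM}
W(t)=o(t^{-2\alpha}),\qquad \int_0^{+\infty}(1+t)^\alpha W(t)\,dt<\infty .
\end{equation}

We first recall what is known about convergence in norm. For the steepest descent $\dot x+\partial\Phi(x)\ni0$, Bruck \cite{Br} proved weak convergence in general and strong convergence for even $\Phi$. Okochi \cite{Ok} relaxed evenness to an inequality $\Phi(-\varepsilon x)\le\Phi(x)$ with a fixed $\varepsilon>0$. Baillon \cite{Ba} showed that some hypothesis is needed, and Bauschke and Tung \cite{BT} recently did the same for Nesterov's method and FISTA. The theorem on even potentials was carried over to the heavy ball by Alvarez \cite{Al} for $\alpha=0$, $g=0$, and by Attouch, Chbani, Peypouquet and Redont \cite{ACPR} for $\alpha=1$, $c>3$. For \eqref{eq} it is \cite[Theorem 1.4]{BM}, where the exponent $\alpha$ in \eqref{opt} has to be raised to $\frac{1+\alpha}2$.

The only symmetry used in these results is $x\mapsto-x$. We ask \emph{which other symmetries of the potential force strong convergence, and what they require of the source}. To our knowledge this has not been studied, even for the steepest descent, although monotone operators invariant under a group of isometries have been considered for other purposes \cite{CSS}.

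Let $G$ be a group of linear isometries of $\Hs$ onto itself. A function $\Phi$ is \emph{$G$-invariant} if $\Phi\circ U=\Phi$ for all $U\in G$. We say that $G$ \emph{forces strong convergence} if, for every $G$-invariant potential and every source satisfying \eqref{opt}, every solution of \eqref{eq} converges in norm. No symmetry is imposed on the source or on the initial data.

Our first result holds for every group.

\begin{theorem}\label{T1}
Let $\Phi$ be a $G$-invariant potential and assume \eqref{opt}. Then every solution of \eqref{eq} satisfies
\[
\lim_{t\to+\infty}\ \sup_{U\in G}|\ip{x(t)-x_\infty}{Uz}|=0\qquad\text{for all }z\in\Hs .
\]
\end{theorem}

For example, if $\Phi$ is translation invariant on $\ell^2(\mathbb Z)$, then $x(t)$ converges in $\ell^\infty$, and hence in $\ell^p$ for every $p>2$.

Call a bounded sequence $(u_n)$ \emph{$G$-null} if $\sup_{U\in G}|\ip{u_n}{Uz}|\to0$ for all $z\in\Hs$. This notion comes from concentration compactness \cite{TF}. A \emph{ladder} for $G$ is a $G$-null sequence of unit vectors such that, for some $\varepsilon_n\to0$,
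\begin{equation}\label{ladder}
\ip{Uu_m}{u_m}\ge\max\{0,\ip{Uu_n}{u_n}\}-\varepsilon_n\qquad(m\ge n,\ U\in G).
\end{equation}
Thus, up to a uniformly small error, no symmetry turns $u_m$ by more than a right angle, or by more than it turns the earlier terms. Our main theorem says that ladders are the only obstruction.

\begin{theorem}\label{T2}
The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $G$ forces strong convergence.
\item[(ii)] For every $G$-invariant, proper, lower semicontinuous convex function $\Phi$ with a minimizer, every solution of $\dot x+\partial\Phi(x)\ni0$ converges in norm.
\item[(iii)] $G$ has no ladder.
\end{enumerate}
If $G$ has a ladder, there is a $G$-invariant potential with Lipschitz gradient and $\arg\min\Phi=\{0\}$ for which \eqref{eq}, with $g=0$, has a solution such that $\dot x(0)=0$, $x(t)\rightharpoonup0$ and $\|x(t)\|\ge\frac14$ for all $t$.
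\end{theorem}

In particular the answer does not depend on $c$ or $\alpha$, and no symmetry requires more of the source than \eqref{opt}. The group $\{I,-I\}$ clearly has no ladder, so \cite[Theorem 1.4]{BM} holds with the exponent $\alpha$. This exponent cannot be lowered: if $\Phi=0$ and $g$ has a fixed direction, direct integration shows that \eqref{opt} is necessary for convergence.

The last two theorems apply the criterion. We write $\Fix G$ for the space of vectors fixed by $G$. When $G$ is generated by $U_1,\dots,U_d$, we put
\[
\Delta=\sum_{i=1}^d(I-U_i)^*(I-U_i).
\]

\begin{theorem}\label{T3}
$G$ forces strong convergence in each of the following cases.
\begin{enumerate}
\item[(a)] $G$ is finitely generated and amenable, and $\Delta$ is a Fredholm operator.
\item[(b)] $G$ lies in a group of isometries that is compact for the strong operator topology, and $\dim\Fix G<\infty$.
\item[(c)] In the weak operator topology, $I$ is a limit of compact operators belonging to the closure of $G$.
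\end{enumerate}
\end{theorem}

By (a), a single symmetry $U$ with $I-U$ Fredholm is enough. Case (b) covers the translation invariant potentials on $L^2(\mathbb R^N/\mathbb Z^N)$, and hence also the potentials on $L^2(0,1)$ that depend only on the distribution of their argument. Case (c) covers the permutation invariant potentials on $\ell^2(\mathbb Z)$, since each finite coordinate projection is a weak limit of permutations.

When $I-U$ is invertible, one can check that some $-\varepsilon I$ lies in the closed convex hull of the powers of $U$. For the steepest descent, that special case therefore also follows from \cite{Ok}. Translations and permutations preserve positivity and admit no such reduction.

Recall that $G$ is \emph{mixing} if, for all $y,z\in\Hs$ and $\delta>0$, only finitely many $U\in G$ satisfy $|\ip{Uy}z|>\delta$.

\begin{theorem}\label{T4}
$G$ does not force strong convergence in any of the following cases.
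\begin{enumerate}
\item[(a)] $G$ is infinite, finitely generated and mixing, and $\Delta$ is not Fredholm.
\item[(b)] $\dim\Fix G=\infty$.
\item[(c)] $G$ is the group of left translations of $\ell^2(\Lambda)$, where $\Lambda$ is a countably infinite group, or the group of Euclidean motions acting on $L^2(\mathbb R^N)$.
\end{enumerate}
Moreover, a finitely generated group is amenable if and only if each of its orthogonal representations with $\Delta$ invertible forces strong convergence.
\end{theorem}

Together, Theorems \ref{T3} and \ref{T4} give explicit necessary and sufficient conditions for compact groups and for finitely generated amenable mixing groups. They also show that the spectrum of a symmetry does not decide the question. An irrational rotation acting on $L^2(\mathbb R/\mathbb Z)$ forces strong convergence, while the shift on $\ell^2(\mathbb Z)$ does not, and both have the whole unit circle as spectrum.

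\section{Proof of Theorem \ref{T1}}

We use the weight of \cite[Section 2]{BM} and its primitive:
\[
h(t)=\int_t^{+\infty}e^{-\int_t^s\gamma}\,ds,\qquad \tau(t)=\int_0^th(s)\,ds .
\]
It is shown there that $h'=\gamma h-1$ and $\gamma h\to1$. Since $\gamma$ is nonincreasing, $\gamma h\ge1$. Thus $h'\ge0$, $h'\to0$, and $h(t)$ is comparable to $(1+t)^\alpha$. For every scalar or vector function $z\in W^{2,1}_{loc}$ we have
\begin{equation}\label{id}
(z+h\dot z)'=h(\ddot z+\gamma\dot z).
\end{equation}

Let $x$ be a solution and set $R=\sup_t\|x(t)\|$, which is finite because $x$ is continuous and weakly convergent.

\begin{lemma}\label{L1}
There is a function $\eta(s)\to0$ such that, for all $t\ge s$, $\|w\|\le R$ and $U\in G$,
\begin{align}
\|x(t)-w\|^2&\le\|x(s)-w\|^2+\eta(s)+2\tau(t)(\Phi(w)-\Phi^*),\label{A}\\
\|x(t)-Ux(t)\|^2&\le\|x(s)-Ux(s)\|^2+\eta(s).\label{B}
\end{align}
Moreover, there is an increasing sequence $t_n\to+\infty$ with
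\begin{equation}\label{C}
\tau(t_n)\,(\Phi(x(t_n))-\Phi^*)\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $k=4\|\dot x\|^2+4R\|g\|$. By \eqref{opt} and \eqref{BM}, $hk$ is integrable and $h\|\dot x\|\to0$. For $z=\frac12\|x-w\|^2$, convexity gives
\[
\ddot z+\gamma\dot z=\|\dot x\|^2+\ip{g-\nabla\Phi(x)}{x-w}\le k+\Phi(w)-\Phi^* .
\]
Since $\nabla\Phi\circ U=U\circ\nabla\Phi$, the curve $Ux$ solves \eqref{eq} with source $Ug$. For $z=\frac12\|x-Ux\|^2$, the monotonicity of $\nabla\Phi$ therefore gives
\[
\ddot z+\gamma\dot z\le\|\dot x-U\dot x\|^2+\ip{g-Ug}{x-Ux}\le k .
\]
In both cases $|\dot z|\le4R\|\dot x\|$. Integrating \eqref{id} over $[s,t]$ yields \eqref{A} and \eqref{B} with
\[
\eta(s)=16R\sup_{r\ge s}h(r)\|\dot x(r)\|+2\int_s^{+\infty}hk .
\]
Finally, $\int^{+\infty}hW<\infty$ while $\int^{+\infty}h/\tau=\infty$. Hence $\liminf\tau W=0$, which gives \eqref{C}.
\end{proof}

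Write $v(t)=x(t)-x_\infty$. By \eqref{A} with $w=x_\infty$, the limit $\ell=\lim\|v(t)\|$ exists. Since $v(t)\rightharpoonup0$, the function $\|x(t)\|^2$ also converges. Expanding the squares in Lemma \ref{L1}, we obtain a function $\varepsilon(s)\to0$ such that, for $t\ge s$, $\|w\|\le R$ and $U\in G$,
\begin{align}
\ip{v(t)-v(s)}w&\ge-\varepsilon(s)-\tau(t)(\Phi(w)-\Phi^*),\label{A2}\\
\ip{Ux(t)}{x(t)}&\ge\ip{Ux(s)}{x(s)}-\varepsilon(s).\label{B2}
\end{align}

The set $K=\{w\in\arg\min\Phi:\|w\|\le R\}$ is weakly compact and $G$-invariant. We claim that
\begin{equation}\label{dini}
\sup_{w\in K}|\ip{v(t)}w|\to0 .
\end{equation}
Letting $t\to+\infty$ in \eqref{A2} gives $\ip{v(s)}w\le\varepsilon(s)$ for all $w\in K$. For the lower bound we argue as in Dini's theorem. Let $r_n\to+\infty$ and $w_n\in K$, and assume after extraction that $w_n\rightharpoonup w$. For each fixed $s$, \eqref{A2} gives
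\[
\liminf_n\ip{v(r_n)}{w_n}\ge\ip{v(s)}w-\varepsilon(s).
\]
The right side tends to $0$ as $s\to+\infty$, and \eqref{dini} follows.

Now take any $r_n\to+\infty$ and $U_n\in G$. After extraction, $U_nx(r_n)\rightharpoonup w$ and $U_nx_\infty\rightharpoonup w'$. We have $w'\in K$. We also have $w\in K$, because $\Phi(U_nx(r_n))=\Phi(x(r_n))\to\Phi^*$ and $\Phi$ is weakly lower semicontinuous. By \eqref{dini},
\[
\|w-w'\|^2=\lim_n\big(\ip{v(r_n)}{U_n^{-1}w}-\ip{v(r_n)}{U_n^{-1}w'}\big)=0 .
\]
Hence $0$ is the only weak cluster point of the bounded sequence $U_nv(r_n)$. Since $(r_n)$ and $(U_n)$ are arbitrary, Theorem \ref{T1} is proved.

\section{Proof of Theorem \ref{T2}}

We first show that (iii) implies (i). Keep the notation of Section 2 and suppose that $\ell>0$. With $t_n$ as in \eqref{C}, put $v_n=v(t_n)$. By Theorem \ref{T1}, $(v_n)$ is $G$-null and
\[
\delta(s):=\sup_{t\ge s}\ \sup_{U\in G}|\ip{v(t)}{Ux_\infty}|\to0 .
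\]
Substituting $x=x_\infty+v$ in \eqref{B2}, we get
\begin{equation}\label{up}
\ip{Uv_m}{v_m}\ge\ip{Uv_n}{v_n}-\varepsilon(t_n)-4\delta(t_n)\qquad(m\ge n,\ U\in G).
\end{equation}
Next, apply \eqref{A2} with $t=t_m\ge s$ and $w=Ux(t_m)=Ux_\infty+Uv_m$. For $U=-I$ this is the comparison point used by Bruck \cite{Br}. Since $\Phi(w)=\Phi(x(t_m))$, we find
\[
\ip{Uv_m}{v_m}\ge\ip{v(s)}{Uv_m}-2\delta(s)-\varepsilon(s)-\tau(t_m)(\Phi(x(t_m))-\Phi^*).
\]
For fixed $s$, the first and last terms on the right tend to $0$ as $m\to\infty$, uniformly in $U$. Letting then $s\to+\infty$, we obtain
\begin{equation}\label{pos}
\liminf_{m}\ \inf_{U\in G}\ip{Uv_m}{v_m}\ge0 .
\end{equation}
As $\|v_n\|\to\ell>0$, \eqref{up} and \eqref{pos} show that $v_n/\|v_n\|$, for large $n$, is a ladder. So (iii) implies $\ell=0$, which is (i).

The same argument shows that (iii) implies (ii). Indeed, apart from the invariance, convexity and lower semicontinuity of $\Phi$, we used only three facts: weak convergence to a minimizer, $\Phi(x(t))\to\Phi^*$, and Lemma \ref{L1}. For the steepest descent the first is Bruck's theorem \cite{Br}. Inequalities \eqref{A} and \eqref{B} hold with $\eta=0$ and $\tau(t)=t$, by the subgradient inequality and monotonicity. Also $\Phi(x(t))-\Phi^*$ is nonincreasing and integrable \cite{Bz}, hence $o(1/t)$.

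For the converse we turn a ladder into a trajectory, in three lemmas. The first uses a chain of quarter circles, as in Hundal's example \cite{Hu}. Condition \eqref{ladder} is what allows us to add all the images of the chain under $G$ without disturbing the projections.

\begin{lemma}\label{L2}
Suppose that $G$ has a ladder. Then there are $G$-invariant closed convex sets $C_1\supset C_2\supset\cdots$ with intersection $\{0\}$, and a unit vector $y_0$, such that the points $y_k=P_ky_{k-1}$ satisfy $\|y_k\|\ge\frac58$. Here $P_k$ is the projection onto $C_k$.
\end{lemma}

\begin{proof}
Let $N_n=2^{n+3}$ and $\beta_n=\pi/(2N_n)$ for $n\ge1$. Choose a decreasing sequence $\delta_n>0$ with $\sum_nN_n\sqrt{5\delta_n}\le\frac18$. Write $\varphi_n(U)=\ip{Uu_n}{u_n}$. Passing to a subsequence of the ladder, which is $G$-null, we may assume that for all $U\in G$,
\begin{equation}\label{sub}
\varphi_{n+1}(U)\ge\max\{0,\varphi_n(U)\}-\delta_n,\qquad
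|\ip{Uu_i}{u_j}|\le\delta_{\max(i,j)}\quad(i\ne j).
\end{equation}
For $\theta\in[0,\frac\pi2]$ put
\[
e_n(\theta)=\cos\theta\,u_n+\sin\theta\,u_{n+1},\qquad f_n(\theta)=\sin\theta\,u_n-\cos\theta\,u_{n+1}.
\]
Then $|\ip{f_n(\theta)}{e_n(\theta)}|\le\delta_n$. We claim that, for all $U\in G$,
\begin{equation}\label{key}
\ip{f_n(\theta)}{Ue_m(\sigma)}\le4\delta_n\quad\text{if }m>n,\text{ or if }m=n\text{ and }\sigma\ge\theta .
\end{equation}
Expand the product into four terms. By \eqref{sub}, each term with two different indices is at most $\delta_n$. This settles the case $m>n+1$. If $m=n+1$, the one remaining term is $-\cos\theta\cos\sigma\,\varphi_{n+1}(U)\le\delta_n$. If $m=n$, the two remaining terms add up to
\[
\sin\theta\cos\sigma\,\varphi_n(U)-\cos\theta\sin\sigma\,\varphi_{n+1}(U)
\le\delta_n-\sin(\sigma-\theta)\varphi_{n+1}(U)\le2\delta_n .
\]
This proves \eqref{key}.

Number the pairs $(n,j)$, $1\le j\le N_n$, in lexicographic order by $k=1,2,\dots$. Set $r_0=1$, $p_0=u_1$ and, when $k$ corresponds to $(n,j)$,
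\[
r_k=r_{k-1}\cos\beta_n,\qquad p_k=r_k\,e_n(j\beta_n).
\]
We have $1\ge r_k\ge1-\sum_nN_n\beta_n^2/2=1-\pi^2/64$ and $\|e_n(\theta)\|^2\ge1-\delta_1$, so $\|p_k\|\ge\frac34$. Moreover $p_{k-1}=r_{k-1}e_n((j-1)\beta_n)$, and the addition formulas give
\begin{equation}\label{step}
p_{k-1}-p_k=r_{k-1}\sin\beta_n\,f_n(j\beta_n).
\end{equation}

Let $C_k$ be the closed convex hull of $\{0\}\cup\{Up_i:U\in G,\ i\ge k\}$. These sets are decreasing and $G$-invariant. If $w\in C_k$, then
\[
\|w\|^2\le\sup_{i\ge k}\ \sup_{U\in G}|\ip{Up_i}w| .
\]
Since $(p_i)$ is $G$-null, it follows that $\bigcap_kC_k=\{0\}$.

By \eqref{key} and \eqref{step}, $\ip{p_{k-1}-p_k}{w-p_k}\le5\delta_n$ for every $w\in C_k$. Take $w=P_kp_{k-1}$ and add the inequality $\ip{w-p_{k-1}}{w-p_k}\le0$, which holds because $p_k\in C_k$. We get $\|P_kp_{k-1}-p_k\|^2\le5\delta_n$. Let $y_0=p_0$. Projections are nonexpansive, so by induction
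\[
\|y_k-p_k\|\le\sum_nN_n\sqrt{5\delta_n}\le\tfrac18 .\qedhere
\]
\end{proof}

\begin{lemma}\label{L3}
In the situation of Lemma \ref{L2}, there is a $G$-invariant potential $\Psi$ with Lipschitz gradient, $0\le\Psi\le\frac12\|\cdot\|^2$ and $\arg\min\Psi=\{0\}$, such that the solution of $Y'=-\nabla\Psi(Y)$, $Y(0)=y_0$, satisfies $\|Y(s)\|\ge\frac12$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Start with $\lambda_1=\frac12$. Given $\lambda_k$, define $L_k$ by $e^{-\lambda_kL_k}=2^{-k-4}$, and choose $0<\lambda_{k+1}\le\lambda_k/2$ with $2\lambda_{k+1}L_k\le2^{-k-4}$. Put
\[
\Psi=\frac12\sum_{k\ge1}\lambda_k\dist(\cdot,C_k)^2,\qquad\text{so that}\quad\nabla\Psi=\sum_{k\ge1}\lambda_k(I-P_k).
\]
Since $\sum\lambda_k\le1$ and each $I-P_k$ is nonexpansive, only the bound on $Y$ needs proof.

Let $s_0=0$ and $s_k=s_{k-1}+L_k$. On $[s_{k-1},s_k]$ consider
\[
Z(s)=y_k+e^{-\lambda_k(s-s_{k-1})}(y_{k-1}-y_k).
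\]
This point lies on the segment $[y_k,y_{k-1}]$. Hence $\|Z\|\le1$, $P_kZ=y_k$, and $Z\in C_j$ for $j<k$. It follows that
\[
\|Z'+\nabla\Psi(Z)\|=\Big\|\sum_{j>k}\lambda_j(Z-P_jZ)\Big\|\le2\lambda_{k+1}.
\]
By the monotonicity of $\nabla\Psi$, the distance $\|Y-Z\|$ increases by at most $2\lambda_{k+1}L_k$ over this interval. Also $\|Z(s_k)-y_k\|\le2^{-k-4}$, because $\|y_{k-1}-y_k\|\le\|y_{k-1}\|\le1$. Thus
\[
\|Y(s_k)-y_k\|\le\|Y(s_{k-1})-y_{k-1}\|+2^{-k-3}.
\]
Summing, $\|Y(s_k)-y_k\|\le\frac18$, so $\|Y(s_k)\|\ge\frac12$. Since $s_k\to+\infty$ and $\|Y\|$ is nonincreasing, the lemma follows.
\end{proof}

The last lemma is a vanishing inertia limit. We give the proof because we need uniformity on the whole half line.

\begin{lemma}\label{L4}
Let $\Psi$ and $Y$ be as in Lemma \ref{L3}. For $0<\lambda\le1$, let $x_\lambda$ solve \eqref{eq} with $\Phi=\lambda\Psi$, $g=0$, $x_\lambda(0)=y_0$ and $\dot x_\lambda(0)=0$. Then
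\[
\lim_{\lambda\to0}\ \sup_{t\ge0}\|x_\lambda(t)-Y(\lambda\tau(t))\|=0 .
\]
\end{lemma}

\begin{proof}
Write $x=x_\lambda$, $y(t)=Y(\lambda\tau(t))$ and $q=x+h\dot x$. By \eqref{id},
\[
\dot q=-h\nabla\Phi(x),\qquad\dot y=-h\nabla\Phi(y).
\]
Since $W$ and $\Phi(y)$ are nonincreasing, both $\Phi(x)$ and $\Phi(y)$ lie in $[0,\lambda/2]$. Set
\[
J=\frac\lambda2h(0)^2+2\int_0^{+\infty}hh'\,\big(\Phi(x)+\Phi(y)\big)\,dt .
\]

We first show that $J\to0$ as $\lambda\to0$. As in \cite{BM}, the function $E=h^2\Phi(x)+\frac12\|q\|^2$ satisfies
\[
E'=2hh'\Phi(x)-h\ip{\nabla\Phi(x)}x\le(2h'-1)h\Phi(x).
\]
Fix $T_0$ such that $h'\le\frac14$ on $[T_0,+\infty[$. Then
\[
\int_0^th\Phi(x)\le E(0)+\int_0^{T_0}hh'+\frac12\int_0^th\Phi(x),
\]
and $E(0)\le\frac12(h(0)^2+1)$. Also $(\frac12\|y\|^2)'\le-h\Phi(y)$. Hence $\int_0^{+\infty}h(\Phi(x)+\Phi(y))\le C$, with $C$ independent of $\lambda$. For every $T$ we thus have
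\[
J\le\frac\lambda2h(0)^2+2\lambda\int_0^Thh'+2C\sup_{t\ge T}h'(t).
\]
Letting $\lambda\to0$ and then $T\to+\infty$ gives $J\to0$.

Next, using $\gamma h=1+h'$, we compute
\[
(h^2W)'=2hh'\Phi(x)-h\|\dot x\|^2,\qquad(h^2\Phi(y))'=2hh'\Phi(y)-h\|\dot y\|^2 .
\]
Therefore $\sup h^2W$, $\int_0^{+\infty}h\|\dot x\|^2$ and $\int_0^{+\infty}h\|\dot y\|^2$ are all at most $J$. Finally, $D=\frac12\|q-y\|^2+h^2\Phi(x)$ satisfies
\begin{align*}
D'&=-h\ip{\nabla\Phi(x)-\nabla\Phi(y)}{x-y}-h\ip{\dot y}{\dot x}+2hh'\Phi(x)\\
&\le\tfrac12h\|\dot x\|^2+\tfrac12h\|\dot y\|^2+2hh'\Phi(x).
\end{align*}
Since $D(0)\le\frac\lambda2h(0)^2$, we get $D\le2J$. Hence $\|x-y\|\le\|q-y\|+h\|\dot x\|\le4\sqrt J$.
\end{proof}

Suppose now that $G$ has a ladder. The curve $Y$ of Lemma \ref{L3} converges weakly to $0$ by \cite{Br}, and not strongly, so (ii) fails. For small $\lambda$, Lemma \ref{L4} gives $\|x_\lambda(t)\|\ge\frac14$ for all $t$, while $x_\lambda(t)\rightharpoonup0$ by \cite{BM}. So (i) fails, and the last assertion of Theorem \ref{T2} holds with $\Phi=\lambda\Psi$.

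\section{Proof of Theorem \ref{T3}}

In each case we suppose that $(u_n)$ is a ladder and derive a contradiction. Note that $u_n\rightharpoonup0$. For a bounded operator $A$ we write $\varphi_n(A)=\ip{Au_n}{u_n}$.

(a) We use Kesten's theorem \cite{Ke}. Let $\mu$ be a symmetric probability measure whose support generates a countable group $\Lambda$ with identity $e$. Then $\mu^{*2k}(e)^{1/2k}$ tends to the norm of convolution by $\mu$ on $\ell^2(\Lambda)$, and this norm is $1$ if and only if $\Lambda$ is amenable. Comparing a nonnegative matrix coefficient with this walk is a familiar device in representation theory; see \cite{Sh}.

The operator
\[
M=I-\frac{\Delta}{4d}=\frac12I+\frac1{4d}\sum_{i=1}^d(U_i+U_i^{-1})
\]
satisfies $0\le M\le I$. It equals $\sum_U\mu(U)U$ for a finitely supported symmetric probability measure $\mu$ whose support generates $G$. Since $\Delta$ is Fredholm, the projection $Q$ onto its kernel has finite rank, and $\rho=\|M(I-Q)\|<1$. As $Qu_n\to0$, we have $\limsup_n\varphi_n(M^{2k})\le\rho^{2k}$. On the other hand, \eqref{ladder} gives
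\[
\varphi_n(M^{2k})=\sum_U\mu^{*2k}(U)\varphi_n(U)\ge\mu^{*2k}(I)-\varepsilon_n ,
\]
where we take $\varepsilon_n\ge0$. Hence $\mu^{*2k}(I)^{1/2k}\le\rho<1$ for all $k$, which contradicts amenability.

(b) The strong closure $\overline G$ of $G$ is a compact group, and \eqref{ladder} extends to it by continuity. Let $\nu$ be its Haar probability measure. The mean $Q=\int U\,d\nu(U)$ is the projection onto $\Fix G$, so $\varphi_m(Q)\to0$. Fix $n$ with $\varepsilon_n\le\frac14$. The set $\mathcal V=\{U\in\overline G:\varphi_n(U)>\frac12\}$ is an open neighborhood of $I$, so $\nu(\mathcal V)>0$. For $m\ge n$, \eqref{ladder} gives $\varphi_m\ge\frac14$ on $\mathcal V$ and $\varphi_m\ge-\varepsilon_m$ on $\overline G$. Thus $\liminf_m\varphi_m(Q)\ge\nu(\mathcal V)/4>0$, a contradiction.

(c) For $m\ge n$, the inequality $\varphi_m(A)\ge\varphi_n(A)-\varepsilon_n$ extends to every $A$ in the weak closure of $G$. If such an $A$ is compact, then $\varphi_m(A)\to0$, and so $\varphi_n(A)\le\varepsilon_n$. Letting $A$ tend to $I$ gives $1\le\varepsilon_n$ for every $n$, which is false.

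\section{Proof of Theorem \ref{T4}}

By Theorem \ref{T2}, it suffices to find a ladder in each case. For mixing groups, the following lemma removes both the monotonicity and the uniformity from \eqref{ladder}.

\begin{lemma}\label{L5}
Let $G$ be countably infinite and mixing. Suppose that some $G$-null sequence of unit vectors satisfies $\liminf_n\ip{Uu_n}{u_n}\ge0$ for each $U\in G$. Then $G$ has a ladder.
\end{lemma}

\begin{proof}
By a diagonal extraction, we may assume that $\varphi_n(U)=\ip{Uu_n}{u_n}$ converges to some $\varphi(U)\in[0,1]$ for each $U$. We choose inductively a further subsequence, and finite sets $\emptyset=F_1\subset F_2\subset\cdots$ with union $G$. Given $F_n$, take $u_n$ so far along the sequence that
\[
|\varphi_n-\varphi|\le2^{-n}\ \text{on }F_n,\qquad|\ip{Uu_i}{u_n}|\le4^{-n}\quad(i<n,\ U\in G).
\]
Then use mixing to choose $F_{n+1}$ so large that $|\varphi_n|\le2^{-n}$ outside it.

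Put $w_N=N^{-1/2}\sum_{N<n\le2N}u_n$, and let $U\in F_{k+1}\setminus F_k$. The number $\varphi_n(U)$ is within $2^{-n}$ of $\varphi(U)$ if $n>k$, and within $2^{-n}$ of $0$ if $n<k$. The cross terms in $N\ip{Uw_N}{w_N}$ contribute at most $\sum_n2n4^{-n}<1$ in absolute value. Hence $\|w_N\|\to1$ and
\[
\big|\ip{Uw_N}{w_N}-a_N(k)\varphi(U)\big|\le\frac3N,\qquad a_N(k)=\min\Big\{1,\max\Big\{0,2-\frac kN\Big\}\Big\}.
\]
Since $a_N(k)\varphi(U)$ is nonnegative and nondecreasing in $N$, the vectors $w_N/\|w_N\|$ satisfy \eqref{ladder}.

It remains to check that $(w_N)$ is $G$-null. The vectors $z$ with $\sup_U|\ip{w_N}{Uz}|\to0$ form a closed $G$-invariant subspace. It contains each $u_i$, since for $z=u_i$ and $N\ge i$ the supremum is at most $\sum_{n>N}4^{-n}$. It also contains every vector orthogonal to all the $Uu_i$. So it is the whole of $\Hs$.
\end{proof}

(a) The nonnegative operator $\Delta$ is not invertible, so there are unit vectors with $\sum_i\|u_n-U_iu_n\|^2=\ip{\Delta u_n}{u_n}\to0$. Then $\|Uu_n-u_n\|\to0$ for every $U\in G$. By Lemma \ref{L5}, we only have to show that $(u_n)$ is $G$-null.

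Fix $z\in\Hs$ and $\delta>0$, and let $\kappa$ be the number of $V\in G$ with $|\ip{Vz}z|>\delta$. Let $A$ be the average of $N$ distinct elements of $G$. Expanding the square, we find $\|AUz\|^2\le\delta+\kappa\|z\|^2/N$ for every $U\in G$. Consequently
\[
\sup_{U\in G}|\ip{u_n}{Uz}|\le\|u_n-A^*u_n\|\,\|z\|+\big(\delta+\kappa\|z\|^2/N\big)^{1/2}.
\]
We conclude by letting $n\to\infty$, then $N\to\infty$, then $\delta\to0$.

(b) Any orthonormal sequence in $\Fix G$ is a ladder.

(c) The translations of $\ell^2(\Lambda)$ form a mixing group. Take finite sets $E_n\subset\Lambda$ with $|E_n|=n$, and put $u_n=n^{-1/2}\mathbf 1_{E_n}$. Then $\ip{Uu_n}{u_n}\ge0$. The sequence is $G$-null, because $\|u_n\|_\infty\to0$ and finitely supported vectors are dense. Thus Lemma \ref{L5} applies.

In $L^2(\mathbb R^N)$, let $u_n$ be the unit vector obtained by normalizing $e^{-|\xi|^2/2n^2}$. This sequence is $G$-null, because $\|u_n\|_\infty\to0$ and $L^1\cap L^2$ is dense. If the motion $U$ sends the origin to $a$, then $\ip{Uu_n}{u_n}=e^{-|a|^2/4n^2}$, which is positive and nondecreasing in $n$. So $(u_n)$ is a ladder.

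Finally, let $\Lambda$ be a finitely generated group. If $\Lambda$ is amenable, so is its image under any representation, and Theorem \ref{T3}(a) applies whenever $\Delta$ is invertible. If $\Lambda$ is not amenable, consider its translation action on $\ell^2(\Lambda)$. By Kesten's theorem, the operator $M$ of Section 4 has norm less than $1$, so $\Delta=4d(I-M)$ is invertible. By (c), this action does not force strong convergence. This completes the proof of Theorem \ref{T4}.

\begin{thebibliography}{99}

\bibitem{Al} F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, SIAM J. Control Optim. 38 (2000), 1102--1119.

\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet and P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, Math. Program. 168 (2018), 123--175.

\bibitem{Ba} J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28 (1978), 369--376.

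\bibitem{BM} M. Balti and R. May, Asymptotic for the perturbed heavy ball system with vanishing damping term, arXiv:1609.00135 (2016).

\bibitem{BT} H. H. Bauschke and T. T. Tung, FISTA converges only weakly, arXiv:2612.10287 (2026).

\bibitem{Bz} H. Brezis, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

\bibitem{Br} R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975), 15--26.

\bibitem{CSS} G. Cavagnari, G. Savar\'e and G. E. Sodini, Extension of monotone operators and Lipschitz maps invariant for a group of isometries, arXiv:2305.04678 (2023).

\bibitem{Hu} H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35--61.

\bibitem{Ke} H. Kesten, Full Banach mean values on countable groups, Math. Scand. 7 (1959), 146--156.

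\bibitem{Ok} H. Okochi, A note on asymptotic strong convergence of nonlinear contraction semigroups, Proc. Japan Acad. Ser. A 56 (1980), 83--84.

\bibitem{Sh} Y. Shalom, Rigidity, unitary representations of semisimple groups, and fundamental groups of manifolds with rank one transformation group, Ann. of Math. 152 (2000), 113--182.

\bibitem{TF} K. Tintarev and K.-H. Fieseler, Concentration Compactness: Functional-Analytic Grounds and Applications, Imperial College Press, 2007.

\end{thebibliography}
\end{document}
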